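\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal long-horizon bounds on the coupling strength in linear-quadratic games between graphon teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} We study how weakly two linear-quadratic graphon teams must be coupled for a linear feedback Nash equilibrium to exist on a long horizon $T$. Xu, Gou and Huang proved existence when the coupling parameter lies in some interval centred at zero. Let $\eps_*(T)$ be the radius of the largest such interval. We prove that $\eps_*(T)\ge cT^{-2/3}$ for $T\ge1$ if both drifts are dissipative, or if the running and terminal state weights are positive. The exponent cannot be improved. When these weights are positive and the second team has an invertible drift, $T^{2/3}\eps_*(T)$ tends to $(\pi^2/|\Lambda|)^{1/3}$ for an explicit $\Lambda$, which is nonzero, for example, for a consensus team facing a damped team. Over all data whose drifts have spectral bound $\kappa>0$, the best general bound is $e^{-2\kappa T/3+o(T)}$. Finally, in one game with fixed scalar coefficients, every rate $T^{-\nu}$ with $0\le\nu\le2/3$ is produced by a suitable graphon. In these examples the equilibrium is lost for the sign of the coupling that makes a cross control weight negative.
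\\ \ \\
{\bf Keywords:} Games between teams; graphons; weak coupling; operator-valued Riccati-type equations; finite escape time.
\\ \ \\
{\bf 2020 Mathematics Subject Classification:} 91A15, 91A23, 49N10, 34G20.
\end{minipage}
\end{center}

\section{Introduction}
Fix a horizon $T>0$ and put $\HH=L^2[0,1]$. We write $\one$ for the constant function $1$ and $\phi\otimes\phi$ for the operator $\langle\phi,\cdot\rangle\phi$, and we set $\bar M=\one\otimes\one$. A graphon is a symmetric measurable map $[0,1]^2\to[-1,1]$. We identify it with its integral operator, which is compact, self-adjoint and of norm at most one. Throughout, $\{i,j\}=\{1,2\}$.

We consider the game introduced by Xu, Gou and Huang \cite{XGH}. Given graphons $M_1,M_2$, the $\HH$-valued states of the two teams satisfy
\begin{equation*}
dx^i_t=\big(a_ix^i_t+B_iu^i_t+\eps F_i\bar Mx^j_t\big)dt+\sigma_i\,dW^i_t,\qquad a_i=A_iI+D_iM_i,
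\end{equation*}
where $W^1,W^2$ are independent Wiener processes with trace-class covariances and $x_0=(x_0^1,x_0^2)$ is deterministic. A control is admissible if it is progressively measurable and square integrable. Team $i$ minimizes
\begin{equation*}
J^i=\frac12\mathbb E\Big[\int_0^T\Big(\bar Q_i\|(I-\Gamma_iM_i)x^i_t\|^2+R_{ii}\|u^i_t\|^2+\eps R_{ij}\|u^j_t\|^2\Big)dt+\bar Q_{if}\|x^i_T\|^2\Big].
\end{equation*}
The scalar coefficients are real constants with $\bar Q_i,\bar Q_{if}\ge0$ and $R_{ii}>0$. As in \cite{XGH}, the coupling parameter $\eps$ may have either sign.

By an \emph{equilibrium} we always mean a linear feedback Nash equilibrium, which is the kind constructed in \cite{XGH}. This is a pair $K_1,K_2\in C([0,T];\mathcal L(\HH^2,\HH))$ such that, for every $x_0$, the control $u^i_t=K_i(t)x_t$ minimizes $J^i$ over all admissible controls while team $j$ follows the feedback law $K_j$.

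\begin{problem}\label{prob}
Determine the behaviour, as $T\to\infty$, of the coupling threshold
\[
\eps_*(T)=\inf\{|\eps|:\ \text{the game on $[0,T]$ has no equilibrium}\}.
\]
\end{problem}

The existence theorem \cite[Theorem 3.2]{XGH} says that $\eps_*(T)>0$, so Problem \ref{prob} asks how far that theorem can be improved. Its proof uses continuous dependence on $\eps$ and Gronwall's lemma, and the radius it provides is exponentially small in $T$.

Weakly coupled Nash games in finite dimensions go back at least to \"Ozg\"uner and Perkins \cite{OP}. Petrovi\'c and Gaji\'c \cite{PG} and Mukaidani \cite{Muk} treated the algebraic Riccati equations under stabilizability and detectability assumptions on the uncoupled systems. Papavassilopoulos and Cruz \cite{PC} and Freiling, Jank and Abou-Kandil \cite{FJA} gave sufficient conditions for solvability of the differential equations. Recently, Redaelli \cite{Red} obtained horizon-independent estimates for games with many players and strongly displacement monotone costs. We know of no earlier result that gives the rate at which a weak-coupling threshold for feedback equilibria shrinks with the horizon.

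Let $\kappa$ be the largest point in the spectra of $a_1$ and $a_2$, and let $T\ge1$. We prove the following.
\begin{itemize}
\item[(a)] If $\kappa\le0$, or if all $\bar Q_i$ and $\bar Q_{if}$ are positive, then $\eps_*(T)\ge cT^{-2/3}$ (Corollary \ref{cor:general} and Theorem \ref{thm:H}).
\item[(b)] If all $\bar Q_i$ and $\bar Q_{if}$ are positive and $a_2$ is invertible, then
\[
T^{2/3}\eps_*(T)\longrightarrow(\pi^2/|\Lambda|)^{1/3}\in(0,\infty],
\]
where $\Lambda$ is given by \eqref{Lambda} (Theorem \ref{thm:exact}). Example \ref{ex} then shows that the exponent in (a) is optimal under each of the two hypotheses.
\item[(c)] For arbitrary data with $\kappa>0$ one has $\eps_*(T)\ge cT^{-1/3}e^{-2\kappa T/3}$, and the rate $2\kappa/3$ is attained (Corollaries \ref{cor:general} and \ref{cor:rates}).
\item[(d)] In a particular game whose only state cost is terminal, we find $\eps_*(T)$ up to absolute constants for every graphon with $a_1\le0$. Varying the graphon alone gives every rate $T^{-\nu}$, $0\le\nu\le2/3$ (Theorem \ref{thm:graphon} and Corollary \ref{cor:rates}).
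\end{itemize}

The exponent $2/3$ has a simple interpretation. Suppose that team 1 has a neutral mode, such as a consensus value, which it can hold displaced at no cost. A displacement $\xi$ makes team 2 exert a control of size $|\eps\xi|$. If $\eps R_{12}<0$, this rewards team 1 at a rate of order $|\eps|^3\xi^2$, whereas creating and removing the displacement costs about $\xi^2/T$. The two balance when $|\eps|^3T^2$ is of order one. The corresponding horizon is much longer than $1/|\eps|$, so the coupling cannot in general be treated as a regular perturbation. We use operator inequalities instead. The use of linear combinations of the two unknowns together with the Riccati comparison principle is in the spirit of \cite{FJA}, and the elimination of fast variables in Section \ref{sec:blow} is a standard idea of singular perturbation theory \cite{KKO}.

The rest of the paper is arranged as follows. Section \ref{sec:ric} reduces Problem \ref{prob} to the lifespan of a system of Riccati-type equations and derives a priori inequalities. Section \ref{sec:exist} proves the lower bounds on $\eps_*(T)$, and Section \ref{sec:blow} proves their optimality. Section \ref{sec:concl} records what remains open.

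\section{Two-team equilibria and Riccati-type equations}\label{sec:ric}
If $B_j=0$, then $K_j=0$ is optimal for team $j$ and team $i$ faces a standard regulator problem. In that case $\eps_*(T)=\infty$, and we set $\Lambda=0$. From now on $B_1B_2\ne0$. Replace $x^i$ by $\sqrt{R_{ii}}\,x^i/B_i$ and $u^i$ by $\sqrt{R_{ii}}\,u^i$. The drift of $x^i$ becomes $a_ix^i+u^i+\eps f_i\bar Mx^j$. The running cost in $2J^i$ becomes $\langle q_ix^i,x^i\rangle+\|u^i\|^2+\rho_i\|u^j\|^2$ and the terminal cost becomes $g_i\|x^i\|^2$, where
\[
f_i=F_i\frac{B_j\sqrt{R_{ii}}}{B_i\sqrt{R_{jj}}},\quad q_i=\frac{\bar Q_iB_i^2}{R_{ii}}(I-\Gamma_iM_i)^2,\quad g_i=\frac{\bar Q_{if}B_i^2}{R_{ii}},\quad r_i=\frac{R_{ij}}{R_{jj}},\quad\rho_i=\eps r_i.
\]
We identify scalars with multiples of the identity and write $\{Y,Z\}=YZ+ZY$. Inequalities between self-adjoint operators refer to their quadratic forms. We also put
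\[
\eta=|\eps|,\qquad\rho_i^\pm=\max(\pm\rho_i,0),\qquad\rho=\max_i|\rho_i|,\qquad\delta=\max_i\rho_i^-.
\]

Let $E_1=I\oplus0$, $E_2=0\oplus I$ and $\mathbf A=\left(\begin{smallmatrix}a_1&\eps f_1\bar M\\ \eps f_2\bar M&a_2\end{smallmatrix}\right)$. After reversing time and doubling the unknowns, the Riccati-type system of \cite{XGH} reads
\begin{equation}\label{ric}
\left\{\begin{aligned}
P'&=\mathbf L^*P+P\mathbf L+PE_1P+\rho_1SE_2S+(q_1\oplus0),& P(0)&=g_1E_1,\\
S'&=\mathbf L^*S+S\mathbf L+SE_2S+\rho_2PE_1P+(0\oplus q_2),& S(0)&=g_2E_2,
\end{aligned}\right.
\end{equation}
where $\mathbf L=\mathbf A-E_1P-E_2S$ and $P,S$ are bounded self-adjoint operators on $\HH^2$. The right-hand side is polynomial. Hence there is a unique maximal solution on an interval $[0,T^*(\eps))$, and it is unbounded if $T^*(\eps)<\infty$. For $\eps=0$ the solution is $P=p_1^0\oplus0$, $S=0\oplus p_2^0$, where
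\begin{equation}\label{uncoupled}
(p_i^0)'=\{a_i,p_i^0\}-(p_i^0)^2+q_i,\qquad p_i^0(0)=g_i.
\end{equation}
This is a standard Riccati equation, so $T^*(0)=\infty$. We assume $\eps\ne0$ in the proofs below.

The following equivalence is well known in finite dimensions (see \cite{SY}). We include the argument because we need the necessity part.

\begin{proposition}\label{prop:equiv}
The game on $[0,T]$ has an equilibrium if and only if $T<T^*(\eps)$. Thus $\eps_*(T)=\inf\{|\eps|:T^*(\eps)\le T\}$.
\end{proposition}
\begin{proof}
Given continuous $K_1,K_2$, let $\mathbf A_K(t)x=\mathbf Ax+(K_1(t)x,K_2(t)x)$, and let $\mathcal P$ solve the linear equation
\[
-\mathcal P'=\mathbf A_K^*\mathcal P+\mathcal P\mathbf A_K+K_1^*K_1+\rho_1K_2^*K_2+(q_1\oplus0),\qquad\mathcal P(T)=g_1E_1.
\]
Write the control of team 1 as $K_1x+v$ and put $\Delta=K_1+(\mathcal P_{11},\mathcal P_{12})$. It\^o's formula gives
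\[
2J^1=\langle\mathcal P(0)x_0,x_0\rangle+c_0+\mathbb E\int_0^T\big(\|v_t\|^2+2\langle\Delta(t)x_t,v_t\rangle\big)dt,
\]
with $c_0$ independent of $v$ and $x_0$. So $K_1$ is optimal if $\Delta=0$.

Conversely, suppose that $K_1$ is optimal for every $x_0$. For deterministic $v$, the last term is then a nonnegative affine function of $x_0$. Its linear part $2\int_0^T\langle\Delta(t)\Phi(t)x_0,v_t\rangle dt$ must vanish, where $\Phi$ is the evolution operator of $\mathbf A_K$. Since $v$ is arbitrary and $\Phi(t)$ is invertible, $\Delta=0$. The same argument applies to team 2. Substituting the resulting formulas for $K_1,K_2$ into the two linear equations and reversing time gives \eqref{ric}.
\end{proof}

We shall repeatedly use the classical comparison principle (see \cite{AFIJ} for matrices).

\begin{lemma}\label{lem:comp}
Let $L,G,Q$ be continuous operator-valued functions with $G,Q$ self-adjoint, and put $\mathcal R(Z)=L^*Z+ZL-ZGZ+Q$. Let $Z_1,Z_2$ be self-adjoint $C^1$ functions on $[t_0,t_1]$ with $Z_1'-\mathcal R(Z_1)\le Z_2'-\mathcal R(Z_2)$ and $Z_1(t_0)\le Z_2(t_0)$. Then $Z_1\le Z_2$ on $[t_0,t_1]$.
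\end{lemma}
\begin{proof}
The difference $Z=Z_2-Z_1$ satisfies $Z'\ge\tilde L^*Z+Z\tilde L$ with $\tilde L=L-\frac12G(Z_1+Z_2)$. Variation of constants gives $Z\ge0$. No sign condition on $G$ or $Q$ is needed.
\end{proof}

Write $P=(P_{kl})$ and $S=(S_{kl})$ in block form, and set
\[
L_1=a_1-P_{11},\qquad L_2=a_2-S_{22},\qquad N=\eps f_2\bar M-S_{21}.
\]
The $(1,1)$ blocks of \eqref{ric} are
\begin{align}
P_{11}'&=\{a_1,P_{11}\}-P_{11}^2+q_1+\mathcal E,&\mathcal E&=N^*P_{21}+P_{12}N+\rho_1S_{12}S_{21},\label{P11}\\
S_{11}'&=\{L_1,S_{11}\}+\mathcal F+\rho_2P_{11}^2,&\mathcal F&=N^*S_{21}+S_{12}N+S_{12}S_{21}=\eta^2f_2^2\bar M-N^*N.\label{S11}
\end{align}
The operators $P$ and $S$ need not be nonnegative, so we work with
\[
U=P+\rho_1^-S,\qquad V=S+\rho_2^-P,\qquad X=S_{11}-\rho_2^+P_{11},\qquad Y=P_{22}-\rho_1^+S_{22}.
\]
Directly from the definitions,
\begin{equation}\label{ident}
U_{11}=(1+\rho_1^-\rho_2^+)P_{11}+\rho_1^-X,\qquad U_{22}=Y+|\rho_1|S_{22}.
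\end{equation}
Here and in Section \ref{sec:exist}, each formula has a counterpart obtained by exchanging the teams, which we use without further comment.

\begin{lemma}\label{lem:sign}
If $\rho\le1$, then $U,V\ge0$ on $[0,T^*(\eps))$, $X(0)\le0$, and
\begin{equation}\label{Xineq}
X'\le\{L_1,X\}+2\eta^2f_2^2\bar M+\rho^2\|U_{22}\|\,U_{11}.
\end{equation}
\end{lemma}
\begin{proof}
We have $U(0)\ge0$ and
\[
U'-\mathbf L^*U-U\mathbf L=(1+\rho_1^-\rho_2)PE_1P+\rho_1^+SE_2S+(q_1\oplus\rho_1^-q_2)\ge0.
\]
Hence $U\ge0$ by Lemma \ref{lem:comp}. Also $X(0)=-\rho_2^+g_1\le0$. Since $\mathcal E=N^*U_{21}+U_{12}N-\rho_1^-\mathcal F+\rho_1^+S_{12}S_{21}$, equations \eqref{P11} and \eqref{S11} give
\begin{align*}
X'-\{L_1,X\}&=(1+\rho_1^-\rho_2^+)\mathcal F-\rho_2^+(N^*U_{21}+U_{12}N)-\rho_2^-P_{11}^2-\rho_2^+(q_1+\rho_1^+S_{12}S_{21})\\
&\le2\eta^2f_2^2\bar M-N^*N-\rho_2^+(N^*U_{21}+U_{12}N)\\
&\le2\eta^2f_2^2\bar M+\rho^2U_{12}U_{21}.
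\end{align*}
Finally, $U_{12}U_{21}\le\|U_{22}\|U_{11}$ by the Cauchy--Schwarz inequality for the form of $U$.
\end{proof}

The next lemma shows that upper bounds on $X$ and $Y$ control the whole solution.

\begin{lemma}\label{lem:apriori}
There are $\eta_1,C_0>0$, depending only on the scalar coefficients, with the following property. If $\eta\le\eta_1$ and $X,Y\le\chi$ on $[0,t_1]\subset[0,T^*(\eps))$ for a constant $\chi\ge0$, then on $[0,t_1]$
\begin{gather*}
\|P\|,\|S\|\le C_0(1+\chi),\qquad\|U_{22}\|,\|V_{11}\|,\|P_{22}\|,\|S_{11}\|\le C_0(\chi+\eta),\\
\|P_{21}\|^2,\|S_{21}\|^2\le C_0(1+\chi)(\chi+\eta).
\end{gather*}
\end{lemma}
\begin{proof}
Choose $\eta_1\le1$ so that $\rho\le1/72$ and $\eta|f_i|\le1$. Let $k$ be the maximum of $\|U\|$ and $\|V\|$ over $[0,t_1]$, and put $l=\chi+2\rho k$. Since $P=(U-\rho_1^-V)/(1-\rho_1^-\rho_2^-)$, the norm of $P$ or $S$ is at most twice the larger of the norms of $U$ and $V$, and the same is true block by block. Using \eqref{ident} and $U,V\ge0$, we obtain
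\[
\|P\|,\|S\|\le2k,\quad\|U_{22}\|,\|V_{11}\|\le l,\quad\|P_{22}\|,\|S_{11}\|\le l+2\rho k,\quad\|P_{21}\|,\|S_{21}\|\le2\sqrt{kl}.
\]
It therefore suffices to bound $k$. The last estimate gives $\|\mathcal E\|\le1+14kl$. Thus the constant $g_1+2\|a_1\|+(\|q_1\|+1+14kl)^{1/2}$ is a supersolution of \eqref{P11}, and
\[
P_{11}\le C+\sqrt{14kl}\le C+k/2+7l.
\]
Here $C$ does not depend on the graphons, because $\|M_i\|\le1$. As $U\ge0$,
\[
\|U\|\le\|U_{11}\|+\|U_{22}\|\le C+k/2+8l+2\rho k=C+8\chi+(1/2+18\rho)k.
\]
The same bound holds for $\|V\|$. Hence $k\le4C+32\chi$.
\end{proof}

\section{Existence of solutions on long horizons}\label{sec:exist}
We begin with a bound that holds for all data. For $z>\kappa$, define
\[
m(z)=1+\max\big\{f_2^2\langle(z-a_1)^{-1}\one,\one\rangle,\ f_1^2\langle(z-a_2)^{-1}\one,\one\rangle\big\}.
\]

\begin{theorem}\label{thm:general}
There is $\eta_0>0$, depending only on the scalar coefficients, such that $T<T^*(\eps)$ whenever $|\eps|\le\eta_0$ and, for some $z>\kappa$,
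\begin{equation}\label{cond}
4\delta\eps^2m(z)\int_0^Te^{2zt}dt<1.
\end{equation}
\end{theorem}
\begin{proof}
Put $\chi_0=\eta^2m(z)$. If $2z+4\delta\chi_0\le0$, let $\chi\equiv\chi_0$. Otherwise let
\[
\chi(t)=\chi_0e^{2zt}\Big(1-4\delta\chi_0\int_0^te^{2zs}ds\Big)^{-1},
\]
which is finite on $[0,T]$ by \eqref{cond}. In both cases $\chi$ is nondecreasing and $\chi'\ge2z\chi+4\delta\chi^2$.

Suppose that $X,Y\le2\chi$ on $[0,t_1]$, where $t_1\le T$ and $t_1<T^*(\eps)$. Apply Lemma \ref{lem:apriori} on $[0,t]$ for each $t\le t_1$. Since $\chi\ge\eta^2$, it gives
\[
\rho^2\|U_{22}\|\le C_0\rho^2(2\chi+\eta)\le\chi
\]
if $\eta_0$ is small. By \eqref{ident}, $P_{11}\ge\frac12U_{11}-2\delta\chi$. By the Cauchy--Schwarz inequality, $f_2^2\bar M\le m(z)(z-a_1)$. Therefore \eqref{Xineq} shows that $Z=\chi-X$ satisfies
\begin{align*}
Z'-\{L_1,Z\}&\ge\chi'-2\chi a_1+2\chi P_{11}-2\eta^2f_2^2\bar M-\chi U_{11}\\
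&\ge\chi'-2z\chi-4\delta\chi^2+2(\chi-\chi_0)(z-a_1)\ge0.
\end{align*}
Thus $X\le\chi$, and likewise $Y\le\chi$, on $[0,t_1]$. This improves the assumed bounds. By continuity they hold on all of $[0,T]\cap[0,T^*(\eps))$. The solution is bounded there by Lemma \ref{lem:apriori}, so $T<T^*(\eps)$.
\end{proof}

\begin{corollary}\label{cor:general}
For $T\ge1$, the following bounds hold with positive constants independent of $T$.
\begin{itemize}
\item[(i)] If $\kappa<0$, then $\eps_*(T)\ge c$.
\item[(ii)] If $\kappa\le0$, then $\eps_*(T)\ge c\,\big(T\,m(1/T)\big)^{-1/3}\ge c'T^{-2/3}$, where $c,c'$ depend only on the scalar coefficients.
\item[(iii)] If $\kappa>0$, then $\eps_*(T)\ge c\,T^{-1/3}e^{-2\kappa T/3}$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\delta\le\eta\max_i|r_i|$ and $1\le m(z)\le1+\max_if_i^2/(z-\kappa)$. Take $z=\kappa/2$, $z=1/T$ and $z=\kappa+1/T$, respectively.
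\end{proof}

\begin{remark}
Condition \eqref{cond} is automatic when $\delta=0$. For $|\eps|\le\eta_0$, the equilibrium can therefore be lost only if $\eps R_{12}<0$ or $\eps R_{21}<0$. Every interval centred at zero contains such values of $\eps$ unless $R_{12}=R_{21}=0$.
\end{remark}

We next show that unstable drifts do not lower the rate $T^{-2/3}$ under the following assumption. It holds in particular when all $\bar Q_i$ and $\bar Q_{if}$ are positive.
\begin{itemize}
\item[(H)] For $i=1,2$, one has $\bar Q_{if}>0$ and $(A_i,\bar Q_i)\ne(0,0)$.
\end{itemize}
Put $\gamma_i=(a_i^2+q_i)^{1/2}$ and $\bar p_i=a_i+\gamma_i$. Let $\Pi_i$ be the orthogonal projection onto $\ker\gamma_i=\ker a_i\cap\ker q_i$, the space of \emph{neutral modes} of team $i$. These operators are functions of $M_i$, so they commute, and $\bar p_i\Pi_i=0$. Under (H), $\gamma_i^2$ is a positive multiple of the identity plus a compact operator. Hence there is $\gamma_0>0$ such that $\gamma_i\ge\gamma_0\Pi_i^\perp$, where $\Pi_i^\perp=I-\Pi_i$.

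\begin{theorem}\label{thm:H}
Assume (H). Then there is $c>0$ such that $\eps_*(T)\ge cT^{-2/3}$ for all $T\ge1$. If in addition $\Pi_1=\Pi_2=0$, then $\inf_T\eps_*(T)>0$.
\end{theorem}

The second assertion is the expected counterpart of the detectable case treated in \cite{PG,Muk}. To prove the first, we need to control the solution for times of order $\eta^{-3/2}$. Set
\[
\hat P=P-(\bar p_1\oplus0),\qquad\hat S=S-(0\oplus\bar p_2),
\]
and let $\Phi_i(t,s)$ be the evolution operator of $L_i$. Given $b\ge1$, we call an interval $[0,\tau]$ \emph{$b$-regular} if $\tau<T^*(\eps)$, $\tau\le b\eta^{-3/2}$, and
\begin{equation}\label{regular}
\Pi_1P_{11}\Pi_1\ge-b\eta^{3/2},\qquad\Pi_2S_{22}\Pi_2\ge-b\eta^{3/2}\qquad\text{on }[0,\tau].
\end{equation}
From now on, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm as $\eta\to0$. They are uniform in $t$ and $\tau$, but may depend on the data and on fixed parameters such as $b$.

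\begin{lemma}\label{lem:slow}
Assume (H) and fix $b\ge1$. For small $\eta$, the following hold on every $b$-regular interval $[0,\tau]$.
\begin{itemize}
\item[(i)] For $0\le s\le t\le\tau$, one has $\|P(t)\|,\|S(t)\|,\|\Phi_i(t,s)\|\le C$ and $X(t),Y(t)\le C\eta^2t$. Moreover, $P_{22},S_{11}=O(\eta^{1/2})$.
\item[(ii)] For each $\theta\in(0,\gamma_0/12]$ there is $t_\theta$, independent of $\eta$, such that $\|\hat P\|,\|\hat S\|\le\theta$ on $[t_\theta,\tau]$, provided that $\eta$ is small enough in terms of $\theta$ and $b$.
\end{itemize}
\end{lemma}
\begin{proof}
The solution $p_i^0$ of \eqref{uncoupled} is a function of $M_i$. The operator $v=p_i^0-a_i+\gamma_i$ solves the logistic equation $v'=v(2\gamma_i-v)$ with $v(0)\ge g_i>0$. Hence $v\to2\gamma_i$ uniformly on the spectrum of $M_i$, which means that $\|p_i^0(t)-\bar p_i\|\to0$.

Choose $t_\theta$ with $\|p_i^0(t_\theta)-\bar p_i\|\le\theta/8$ for $i=1,2$. By smooth dependence on $\eps$, the solution of \eqref{ric} exists on $[0,t_\theta]$ and differs from the uncoupled solution by $O(\eta)$. In particular, $\|\hat P(t_\theta)\|,\|\hat S(t_\theta)\|\le\theta/4$. If $\tau\le t_\theta$, the assertions follow at once from this and \eqref{Xineq}. Otherwise, suppose that $\|\hat P\|,\|\hat S\|\le\theta$ on $[t_\theta,t_1]$ with $t_1\le\tau$. We shall improve this bound to $\theta/2$.

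With $\gamma=\gamma_1\oplus\gamma_2$, system \eqref{ric} gives
\begin{equation}\label{hat}
\hat P'=-\{\gamma,\hat P\}-\hat PE_1\hat P-\hat PE_2\hat S-\hat SE_2\hat P+O(\eta).
\end{equation}
Let $\Pi=\Pi_1\oplus\Pi_2$, and let $\mu$ be the maximum of $\|\Pi^\perp\hat P\Pi\|$ and $\|\Pi^\perp\hat S\Pi\|$ over $[t_\theta,t_1]$. These blocks are $O(\eta)$ at $t_\theta$. Since $\Pi$ commutes with $E_1$ and $E_2$, the corresponding block of each quadratic term in \eqref{hat} has norm at most $2\theta\mu$. Variation of constants yields $\mu\le C\eta+6\theta\mu/\gamma_0$, so $\mu=O(\eta)$.

Now $L_1=-\gamma_1-\hat P_{11}$. By \eqref{regular}, on $[t_\theta,t_1]$ we have
\[
\langle L_1x,x\rangle\le b\eta^{3/2}\|\Pi_1x\|^2+C\eta\|\Pi_1x\|\|\Pi_1^\perp x\|-\frac{\gamma_0}2\|\Pi_1^\perp x\|^2\le2b\eta^{3/2}\|x\|^2.
\]
It follows that $\|\Phi_1(t,s)\|\le Ce^{2b^2}$ for $0\le s\le t\le t_1$. Since $P$ and $S$ are bounded on $[0,t_1]$, inequality \eqref{Xineq} gives $X'\le\{L_1,X\}+C\eta^2$. Hence $X\le C\eta^2t\le Cb\eta^{1/2}$, and the same holds for $Y$. By Lemma \ref{lem:apriori}, $P_{22},S_{11}=O(\eta^{1/2})$ and $P_{21},S_{21}=O(\eta^{1/4})$.

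Equation \eqref{P11} therefore becomes
\[
\hat P_{11}'=-\{\gamma_1,\hat P_{11}\}-\hat P_{11}^2+o(1).
\]
The constant $\theta/4$ is a supersolution, so $\hat P_{11}\le\theta/4$ on $[t_\theta,t_1]$. Together with \eqref{regular}, this gives $\|\Pi_1\hat P_{11}\Pi_1\|\le\theta/4$. Variation of constants gives
\[
\|\Pi_1^\perp\hat P_{11}\Pi_1^\perp\|\le\frac\theta4+\frac{\theta^2+o(1)}{2\gamma_0}\le\frac\theta3.
\]
All other blocks of $\hat P$ are $o(1)$. Thus $\|\hat P\|\le\theta/2$, and likewise $\|\hat S\|\le\theta/2$. By continuity we may take $t_1=\tau$. This proves (ii), and the estimates obtained with $\theta=\gamma_0/12$ prove (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
On a $1$-regular interval, \eqref{ident} and Lemma \ref{lem:slow}(i) give $P_{11},S_{22}\ge-C\eta^3t$. Choose $c_1\in(0,1]$ with $Cc_1\le1/2$. As long as $t\le c_1\eta^{-3/2}$, the inequalities \eqref{regular} then hold with $1/2$ in place of $b=1$, and the solution stays bounded. By continuity, $[0,c_1\eta^{-3/2}]$ is $1$-regular. Hence $T^*(\eps)>c_1\eta^{-3/2}$ for all small $\eta$, and the first assertion follows from Proposition \ref{prop:equiv}.

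If $\Pi_1=\Pi_2=0$, take $\theta=\gamma_0/12$. On any interval $[t_\theta,t_1]$ where $\|\hat P\|,\|\hat S\|\le\theta$, equation \eqref{hat} gives
\[
\|\hat P\|,\|\hat S\|\le\theta/4+(3\theta^2+C\eta)/(2\gamma_0)\le\theta/2.
\]
Here $t_1$ is unrestricted, so $T^*(\eps)=\infty$ for small $\eta$.
\end{proof}

\section{Blow-up of solutions and optimality of the bounds}\label{sec:blow}
Suppose that $a_2$ is invertible. Then so is $\gamma_2$, and we may define
\begin{equation}\label{Lambda}
\Lambda=\frac{R_{12}B_1^2F_2^2}{R_{11}B_2^2}\,\|\Pi_1\one\|^2\,\big\|q_2(a_2^2+q_2)^{-1}\one\big\|^2.
\end{equation}
The first factor equals $r_1f_2^2$. Note that $\Lambda\ne0$ exactly when $R_{12}F_2\ne0$, $q_2\one\ne0$, and team 1 has a neutral mode with nonzero mean.

\begin{theorem}\label{thm:exact}
Assume (H) and let $a_2$ be invertible. As $\eps\to0$ with a fixed sign,
\[
|\eps|^{3/2}\,T^*(\eps)\longrightarrow\begin{cases}\pi/\sqrt{|\Lambda|}&\text{if }\eps\Lambda<0,\\ \infty&\text{if }\eps\Lambda\ge0.\end{cases}
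\]
Consequently $T^{2/3}\eps_*(T)\to(\pi^2/|\Lambda|)^{1/3}$ as $T\to\infty$, the limit being infinite if $\Lambda=0$.
\end{theorem}

\begin{example}\label{ex}
Let all of $B_i,F_i,R_{ii},R_{ij},\bar Q_i,\bar Q_{if}$ equal $1$. For team 1 take $M_1\equiv1$, $A_1=-1$ and $D_1=\Gamma_1=1$. Its agents drift towards their mean and pay for deviating from it. For team 2 take $A_2=-1$ and $D_2=\Gamma_2=0$. Then $\Pi_1=\bar M$ and $\Lambda=1/4$, so
\[
\eps_*(T)\sim(2\pi/T)^{2/3}.
\]
Here $\kappa=0$ and (H) holds. Thus the exponent $2/3$ is optimal in both Corollary \ref{cor:general}(ii) and Theorem \ref{thm:H}.
\end{example}

If $\Pi_1=0$, then Theorem \ref{thm:exact} follows from the second part of Theorem \ref{thm:H}. So let $\Pi_1\ne0$, and choose a unit vector $\phi\in\ker\gamma_1$ with $\Pi_1\one=\|\Pi_1\one\|\phi$. We first derive a closed approximate equation for $p=\Pi_1P_{11}\Pi_1$, regarded as an operator on $\ker\gamma_1$. Put $t_\eta=\eta^{-5/4}$.

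\begin{lemma}\label{lem:reduce}
Under the assumptions of Theorem \ref{thm:exact}, fix $b\ge1$ and let $[0,\tau]$ be $b$-regular with $\tau\ge t_\eta$. For small $\eta$ one has $\frac13\eta^{5/4}\le p(t_\eta)\le2\eta^{5/4}$. On $[t_\eta,\tau]$,
\begin{equation}\label{reduced}
p'=-p^2+\eps^3\Lambda\,\phi\otimes\phi+o(\eta^3)
\end{equation}
and
\begin{equation}\label{blocks}
\begin{gathered}
\hat P_{11}=o(1),\qquad P_{11}\Pi_1=O(\eta^{5/4}),\qquad P_{21}=O(\eta),\qquad P_{21}\Pi_1=O(\eta^2),\\
P_{22}=\tfrac12\rho_1\bar p_2^{\,2}\gamma_2^{-1}+o(\eta).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
We use three more blocks of \eqref{ric}, all with zero initial data:
\begin{align}
P_{21}'&=L_2P_{21}+P_{21}L_1+\eps f_1\bar MP_{11}+P_{22}N+\rho_1S_{22}S_{21},\label{P21}\\
S_{21}'&=L_2S_{21}+S_{21}L_1+\eps f_2S_{22}\bar M+(\eps f_1\bar M-P_{21})S_{11}+\rho_2P_{21}P_{11},\label{S21}\\
P_{22}'&=\{L_2,P_{22}\}+\eps f_1(\bar MP_{12}+P_{21}\bar M)-P_{21}P_{12}+\rho_1S_{22}^2.\label{P22}
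\end{align}

\emph{Step 1: sizes of the blocks.} Since $\gamma_2\ge\gamma_0$, Lemma \ref{lem:slow} gives $\|\Phi_2(t,s)\|\le Ce^{-\gamma_0(t-s)/2}$ and $\|\Phi_1(t,s)\|\le C$. Let $\mu$ be the maximum of $\|P_{21}\|+\|S_{21}\|$ over $[0,\tau]$. As $P_{22},S_{11}=O(\eta^{1/2})$, variation of constants in \eqref{P21} and \eqref{S21} yields $\mu\le C\eta+C\eta^{1/2}\mu$. Using also \eqref{P22}, we obtain
\[
P_{21},\ S_{21},\ N,\ P_{22}=O(\eta),\qquad\mathcal E=O(\eta^2).
\]
Put $\Xi=\Pi_1^\perp P_{11}\Pi_1$. Since $a_1\Pi_1=q_1\Pi_1=0$, equation \eqref{P11} gives
\[
\Xi'=\Pi_1^\perp L_1\Pi_1^\perp\,\Xi-\Xi p+O(\eta^2),\qquad\Xi(0)=0.
\]
By Lemma \ref{lem:slow}(ii), the homogeneous part of this equation contracts at rate at least $\gamma_0/2$ after a fixed time. Hence $\Xi=O(\eta^2)$, and
\begin{equation}\label{peq}
p'=-p^2+\Pi_1\mathcal E\Pi_1+O(\eta^4),\qquad p(0)=g_1.
\end{equation}

\emph{Step 2: the size of $p$.} Let $h(t)=g_1/(1+g_1t)$. Since $p'\le-p^2+C\eta^2$, comparison gives $p\le h+O(\eta)$. With \eqref{regular} and the bound on $\Xi$, this shows that $P_{11}\Pi_1=O(h+\eta)$. Because $L_1\Pi_1=-P_{11}\Pi_1$, equation \eqref{P21} implies
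\begin{equation}\label{P21Pi}
(P_{21}\Pi_1)'=L_2P_{21}\Pi_1+(P_{22}N+\rho_1S_{22}S_{21})\Pi_1+O\big(\eta\|P_{11}\Pi_1\|\big).
\end{equation}
The convolution of $h$ with a decaying exponential is $O(h)$. Therefore $P_{21}\Pi_1=O(\eta h+\eta^2)$, and \eqref{peq} improves to
\[
p'=-p^2+O(\eta^2h+\eta^3).
\]
On $[0,t_\eta]$ the error is $o(h^2)$, so comparison gives $h/2\le p\le2h$ there. This proves the bounds on $p(t_\eta)$. On $[t_\eta,\tau]$ the error is $O(\eta^3)$, so the constant $2h(t_\eta)$ is a supersolution. Together with \eqref{regular}, these bounds show that $P_{11}\Pi_1=O(\eta^{5/4})$ and $P_{21}\Pi_1=O(\eta^2)$ on $[t_\eta/4,\tau]$.

\emph{Step 3: leading terms.} Since $t_\eta\to\infty$, Lemma \ref{lem:slow}(ii) gives $\hat P,\hat S=o(1)$ on $[t_\eta/4,\tau]$. On this interval, \eqref{S21} and \eqref{P22} become
\[
(S_{21}\Pi_1)'=-\gamma_2S_{21}\Pi_1+\eps f_2\bar p_2\bar M\Pi_1+o(\eta),\qquad P_{22}'=-\{\gamma_2,P_{22}\}+\rho_1\bar p_2^{\,2}+o(\eta).
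\]
Both equations are exponentially stable. Put $G=\gamma_2^{-1}\bar p_2=I+\gamma_2^{-1}a_2$. On $[t_\eta/2,\tau]$ we obtain
\[
S_{21}\Pi_1=\eps f_2G\bar M\Pi_1+o(\eta),\quad N\Pi_1=\eps f_2(1-G)\bar M\Pi_1+o(\eta),\quad P_{22}=\tfrac12\rho_1\gamma_2G^2+o(\eta).
\]
This completes the proof of \eqref{blocks}. Inserting these expressions into \eqref{P21Pi} gives, on $[t_\eta,\tau]$,
\[
P_{21}\Pi_1=\tfrac12\rho_1\eps f_2G^2(3-G)\bar M\Pi_1+o(\eta^2).
\]
Consequently,
\[
\Pi_1\mathcal E\Pi_1=\rho_1\eps^2f_2^2\,\Pi_1\bar M\big[G^2(1-G)(3-G)+G^2\big]\bar M\Pi_1+o(\eta^3).
\]
The bracket equals $G^2(2-G)^2=(q_2\gamma_2^{-2})^2$. Thus the leading term is $\eps^3\Lambda\,\phi\otimes\phi$, and \eqref{reduced} follows from \eqref{peq}.
\end{proof}

Equation \eqref{reduced} is available only while $p\ge-b\eta^{3/2}$, so it does not by itself imply that \eqref{ric} blows up. For the final stage we compare $P$ with an explicit supersolution of a zero-sum Riccati equation. This comparison needs no information about $S$.

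\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\lambda=\operatorname{sgn}(\eps)\Lambda$, and let $w$ be the solution of $w'=-w^2+\lambda$ with $w(0+)=+\infty$, on its maximal interval $(0,s_*)$. If $\lambda=-\omega^2$ with $\omega>0$, then $w(s)=\omega\cot(\omega s)$ and $s_*=\pi/\omega$. If $\lambda\ge0$, then $w>0$ and $s_*=\infty$.

\emph{Lower bound on the lifespan.} Fix $s\in(0,s_*)$ and $b>1+s+|w(s)|$, and put $\bar t=t_\eta+s\eta^{-3/2}$. The interval $[0,t_\eta]$ is $b$-regular by the proof of Theorem \ref{thm:H}. On any $b$-regular interval $[0,\tau]$ with $t_\eta\le\tau\le\bar t$, Lemma \ref{lem:reduce} shows that $\tilde p(u)=\eta^{-3/2}p(t_\eta+u\eta^{-3/2})$ satisfies
\[
\|\tilde p'+\tilde p^2-\lambda\,\phi\otimes\phi\|\le\zeta_\eta,\qquad\tfrac13\eta^{-1/4}\le\tilde p(0)\le2\eta^{-1/4},
\]
where $\zeta_\eta\to0$. By Lemma \ref{lem:comp}, $\tilde p$ lies between the solutions of $Z'=-Z^2+\lambda\,\phi\otimes\phi\mp\zeta_\eta$ with these two scalar initial values. Those solutions act as scalars on $\mathbb R\phi$ and on its orthogonal complement. The scalars are decreasing on $[0,s]$, and their values at $s$ tend to $w(s)$ and $1/s$, respectively.

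In particular, $\tilde p\ge-|w(s)|-o(1)>-b+\frac12$, so \eqref{regular} holds with room to spare. The solution is bounded by Lemma \ref{lem:slow}. By continuity, $[0,\bar t\,]$ is $b$-regular, and
\begin{equation}\label{value}
\langle P_{11}(\bar t)\phi,\phi\rangle=(w(s)+o(1))\,\eta^{3/2}.
\end{equation}
Since $s<s_*$ is arbitrary, $\liminf\eta^{3/2}T^*(\eps)\ge s_*$.

\emph{Upper bound on the lifespan.} Let $\lambda<0$, so that $d=-\rho_1=|r_1|\eta$ is positive. Define
\[
\mathcal R(Z)=\mathbf A^*Z+Z\mathbf A-Z(E_1-d^{-1}E_2)Z+(q_1\oplus0).
\]
The first equation of \eqref{ric} can be written as
\begin{equation}\label{zerosum}
P'=\mathcal R(P)-d^{-1}(P+dS)E_2(P+dS)\le\mathcal R(P).
\end{equation}
Take $s$ so close to $s_*$ that $K=-w(s)/2$ is positive and $K^2\ge8|r_1|f_2^2$. Let $\xi$ solve $\xi'=\xi^2/2$ with $\xi(\bar t)=K\eta^{3/2}$. It blows up at time $\bar t+2K^{-1}\eta^{-3/2}$. Until then, set
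\[
H=I-(1+\xi)\,\phi\otimes\phi,\qquad Z=(\bar p_1+H)\oplus(-d\,a_2).
\]

We first check that $Z$ is a supersolution. We have $\gamma_1H=H\gamma_1=\gamma_1$, $\bar p_1H=\bar p_1$, and $\|Hx\|\ge K\eta^{3/2}\|x\|$ for small $\eta$. The quadratic form of $\mathcal R(Z)$ at $(x,y)\in\HH^2$ equals
\[
-2\langle\gamma_1x,x\rangle-\|Hx\|^2-d\|a_2y\|^2+2\eps f_1\langle(\bar p_1+I)Hx,\bar My\rangle-2\eps f_2d\langle a_2y,\bar Mx\rangle.
\]
Because $a_2$ is invertible and $d=|r_1|\eta$, the fourth term is at most $\frac d2\|a_2y\|^2+C\eta\|Hx\|^2$. The fifth is at most
\[
\tfrac d2\|a_2y\|^2+2|r_1|f_2^2\eta^3\|x\|^2\le\tfrac d2\|a_2y\|^2+\tfrac14\|Hx\|^2.
\]
For small $\eta$ the whole form is therefore at most $-\frac12\|Hx\|^2\le-\frac12\xi^2\langle x,\phi\rangle^2$. This says that $\mathcal R(Z)\le Z'$.

Next we check that $P(\bar t)\le Z(\bar t)$. Write $Z(\bar t)-P(\bar t)$ in blocks with respect to $\HH^2=\mathbb R\phi\oplus\phi^\perp\oplus\HH$. By \eqref{blocks} and \eqref{value}, the diagonal blocks are
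\[
(K+o(1))\eta^{3/2},\qquad I+o(1),\qquad\tfrac d2\gamma_2^{-1}(a_2^2+\gamma_2^2)+o(\eta).
\]
They are bounded below by positive multiples of $\eta^{3/2}$, $1$ and $\eta$. The blocks in positions $(1,2)$, $(1,3)$ and $(2,3)$ are $O(\eta^{5/4})$, $O(\eta^2)$ and $O(\eta)$. These are negligible compared with the corresponding geometric means $\eta^{3/4}$, $\eta^{5/4}$ and $\eta^{1/2}$. Hence $Z(\bar t)-P(\bar t)\ge0$ for small $\eta$.

By \eqref{zerosum} and Lemma \ref{lem:comp}, $P\le Z$ for as long as both exist. In particular $\langle P_{11}\phi,\phi\rangle\le-\xi$, which forces $T^*(\eps)\le\bar t+2K^{-1}\eta^{-3/2}$. Thus $\limsup\eta^{3/2}T^*(\eps)\le s+2/K$. Letting $s\uparrow s_*$, so that $K\to\infty$, proves the first assertion.

Finally, $\eta^{3/2}\min\{T^*(\eta),T^*(-\eta)\}\to\pi/\sqrt{|\Lambda|}$. Put $c_*=(\pi^2/|\Lambda|)^{1/3}$. If $c<c_*$ and $T$ is large, then $T^*(\eps)>T$ for all $|\eps|\le cT^{-2/3}$. If $c>c_*$ and $T$ is large, then $T^*(\eps)<T$ for one of the values $\eps=\pm cT^{-2/3}$. Proposition \ref{prop:equiv} now gives the limit of $T^{2/3}\eps_*(T)$.
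\end{proof}

We turn to the exponential rate and to the influence of the graphon. Consider the game in which $A_1,D_1,M_1$ are arbitrary and
\begin{equation}\label{data}
B_i=R_{ii}=R_{12}=F_2=\bar Q_{2f}=1,\qquad A_2=D_2=F_1=R_{21}=\bar Q_1=\bar Q_2=\bar Q_{1f}=0.
\end{equation}
Define
\[
\Theta(t)=\Big\|\int_0^te^{sa_1}\one\,ds\Big\|.
\]
By the spectral theorem, $\Theta$ is positive and increasing on $(0,\infty)$.

\begin{theorem}\label{thm:graphon}
For the data \eqref{data} and all $0<t_0<T$,
\begin{equation}\label{twosided}
\frac1{2\,\Theta(T)^2}\le\eps_*(T)^3\le\Big(\frac{1+T}{(T-t_0)\,\Theta(t_0)}\Big)^2.
\end{equation}
In particular, if $a_1\le0$ and $T\ge1$, then $2^{-1/3}\le\eps_*(T)\,\Theta(T)^{2/3}\le4$.
\end{theorem}
\begin{proof}
The vector $\ell(t)=\big(\eps\int_0^te^{sa_1}\one\,ds,\ \one\big)$ satisfies $\ell'=\mathbf A^*\ell$. Let $E=0\oplus(I-\bar M)$, so that $E\ell=0$ and $\mathbf AE=E\mathbf A=0$. Substitution shows that the solution of \eqref{ric} is
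\[
P=\eps y\,\ell\otimes\ell+\frac{\eps t}{(1+t)^2}E,\qquad S=z\,\ell\otimes\ell+\frac1{1+t}E,
\]
where, with $k(t)=-\eps^3\Theta(t)^2$,
\[
y'=ky^2-2yz+z^2,\qquad z'=2kyz-z^2,\qquad y(0)=0,\quad z(0)=1.
\]
As $\|\ell\|\ge1$, the lifespan of this scalar system is $T^*(\eps)$. Its solution satisfies $z>0$ and $y\ge0$. If $\eps>0$, then $z'\le0$ and $y'\le1$, so $T^*(\eps)=\infty$.

Let $\eps<0$. Then $k$ is nonnegative and increasing. The identity
\[
(z-y)'=(ky-2z)(z-y)+kyz
\]
shows that $y\le z$. If $k(T)\le1/2$, it follows that $z'\le0$ up to time $T$, so $T<T^*(\eps)$. This proves the lower bound in \eqref{twosided}.

For the upper bound, put $n=(1+T)/(T-t_0)>1$ and choose $\eps<0$ with $k(t_0)=n^2$. Suppose that $T<T^*(\eps)$. On $[t_0,T]$, the function $v=ny+z$ satisfies
\[
v'\ge nv^2-2nyz-z^2\ge(n-1)v^2.
\]
Moreover, $v(t_0)\ge z(t_0)\ge1/(1+t_0)$, because $z'\ge-z^2$. Hence $v$ blows up no later than $t_0+(1+t_0)/(n-1)=T$, a contradiction.

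If $a_1\le0$, then $\Theta(T)\le2\Theta(T/2)$. Taking $t_0=T/2$ gives the last assertion.
\end{proof}

Below, $\asymp$ means that the ratio of the two sides stays between positive constants for $T\ge1$.

\begin{corollary}\label{cor:rates}
Consider the data \eqref{data}.
\begin{itemize}
\item[(i)] If $A_1=\kappa>0$ and $D_1=0$, then $T^{-1}\log\eps_*(T)\to-2\kappa/3$.
\item[(ii)] Let $A_1=0$ and $D_1=-1$. For every $\nu\in[0,2/3]$ there is a continuous positive semidefinite graphon $M_1$ such that $\eps_*(T)\asymp T^{-\nu}$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), use $\Theta(t)=(e^{\kappa t}-1)/\kappa$ and $t_0=T-1$ in \eqref{twosided}.

For (ii), the graphons $M_1\equiv1$ and $M_1\equiv0$ give $\nu=0$ and $\nu=2/3$. Otherwise put $\vartheta=2-3\nu\in(0,2)$, and define, for $k\ge1$,
\[
c_k=\big((2^\vartheta-1)2^{-\vartheta k}\big)^{1/2},\qquad\varphi_k(\alpha)=\sqrt2\cos(k\pi\alpha),\qquad\psi_k=\varphi_k+c_k\Big(\one-\sum_{l\ge1}c_l\varphi_l\Big).
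\]
Since $\sum c_k^2=1$ and $\{\one,\varphi_1,\varphi_2,\dots\}$ is orthonormal, the $\psi_k$ are orthonormal and $\one=\sum c_k\psi_k$. Since $\sum c_k<\infty$, they are continuous and bounded by a common constant $C_1$. Therefore
\[
M_1(\alpha,\beta)=C_1^{-2}\sum_{k\ge1}2^{-k}\psi_k(\alpha)\psi_k(\beta)
\]
is a continuous positive semidefinite graphon. For $a_1=-M_1$,
\[
\Theta(T)^2\asymp\sum_{k\ge1}2^{-\vartheta k}\min(T,2^k)^2\asymp T^{2-\vartheta}=T^{3\nu},
\]
and Theorem \ref{thm:graphon} gives the result.
\end{proof}

\begin{remark}
For $1/3<\nu\le2/3$, these graphons satisfy $T\,m(1/T)\asymp T^{3\nu}$. So the graphon-dependent bound in Corollary \ref{cor:general}(ii) is also attained up to a constant factor. Intermediate rates occur for standard graphons too. The uniform attachment graphon $M_1(\alpha,\beta)=1-\max(\alpha,\beta)$ has eigenfunctions $\sqrt2\cos((k-\frac12)\pi\alpha)$, with eigenvalues $\lambda_k=((k-\frac12)\pi)^{-2}$ and squared means $2\lambda_k$. In the setting of Corollary \ref{cor:rates}(ii), it gives $\Theta(T)^2\asymp\sum_kk^{-2}\min(T,k^2)^2\asymp T^{3/2}$, and hence $\eps_*(T)\asymp T^{-1/2}$.
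\end{remark}

\section{Conclusions and future work}\label{sec:concl}
We have determined how far the weak-coupling existence theorem of \cite{XGH} can be extended on long horizons. For dissipative drifts, and under assumption (H), its interval of couplings can be taken to have radius $cT^{-2/3}$. No bound of larger order holds in either class. Over all data with $\kappa>0$, the radius can be exponentially small, and the optimal rate is $2\kappa/3$.

Some questions remain. Theorem \ref{thm:exact} requires $a_2$ to be invertible, so it gives no exact asymptotics when both teams have neutral modes. We also do not know whether positive terminal weights alone imply the bound $cT^{-2/3}$. The case left open has $\kappa>0$ and $A_i=\bar Q_i=0$ for some $i$. Finally, our nonexistence results concern linear feedback equilibria with continuous gains, and they do not exclude nonlinear equilibria beyond the threshold.

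\end{document}
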